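\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}

\title{An Elementary Proof of Clustering Consistency for High-dimensional Mixed Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Motivation}: The main theorem of Jha (2018) says that the \emph{Gen-VariScan} posterior recovers the true clustering of a fixed set of covariates when the number of subjects $n$ grows and the number of covariates exceeds a threshold $p_n$. Its true model has two readings: the data entries are independent, or the columns of a cluster share a random latent vector.

\medskip
\noindent\textbf{Results}: The unrestricted statement is false under both readings, so it cannot be proved exactly as printed. We give an elementary proof of a corrected statement for each. With independent entries, consistency holds for every discrete mixing distribution other than a point mass, provided the data types occur in stable proportions and are not all binary. No boundedness or tail condition is needed, and the error is exponentially small in $n$. With shared latent vectors, consistency holds for prior-almost every truth and every sequence of data types.
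\end{abstract}

\section{Introduction}

Genomic studies record binary, ordinal, count, proportion and continuous covariates on the same subjects. \emph{Gen-VariScan} (Jha, 2018) clusters such covariates with a Poisson Dirichlet Process (PDP), and draws the entries of the clusters' latent vectors from a Dirichlet Process (DP). Theorem 5.1 of that paper states that the posterior clustering of a fixed set of covariates is consistent as $n\to\infty$ with $p>p_n$. It extends Theorem 4.1 of Guha and Baladandayuthapani (2016), which concerns continuous data. Our aim is a proof that uses only textbook tools.

\subsection{Challenges in the consistency statement}

For each $n$, the theorem allows $p$ to be arbitrarily large. Separation of the chosen columns in $\R^n$ is therefore not enough, because the other columns can outweigh them.

The statement also needs interpretation. Its printed assumptions make all entries of the data matrix independent (Model I below). The simulations in the same paper first fix an allocation and then draw one latent vector per cluster (Model II). We treat both, and show that each requires a correction.

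\subsection{Earlier approaches and their limitations}

\emph{Testing arguments}: Schwartz (1965), Barron (1988) and Barron et al.\ (1999) discard exponentially unlikely events by bounding the marginal density from below. They assume Kullback--Leibler support, which for mixtures is verified under conditions on the kernel and on the tails of the truth (Ghosal et al., 1999; Wu and Ghosal, 2008). Their conclusions concern densities rather than partitions.

\emph{Martingale arguments}: Doob (1949) obtains consistency from identifiability alone; see Miller (2018), and Nobile (1994) for mixtures. The price is an exceptional set of prior probability zero.

\emph{Results on partitions}: The posterior can be inconsistent for the number of clusters (Miller and Harrison, 2014) and can degenerate in high dimension (Chandra et al., 2023). For a finite true mixture, Rousseau and Mengersen (2011) and Ascolani (2026) give conditions under which redundant components lose their mass. These results do not cover the nested PDP prior.

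Jha (2018) and Guha and Baladandayuthapani (2016) place their proofs in supplementary material that we have not seen. We use no result from either paper, and cannot offer a line-by-line comparison.

\subsection{Two short arguments}

In Model I, a cluster of large weight would inflate one of $3^n$ explicit averages over the columns. Hoeffding's inequality excludes this, and symmetry turns the absence of large clusters into a bound for a given pair of columns. To pass from the prior to the posterior we follow Schwartz and Barron, but condition on the outlying columns, which removes the need for Kullback--Leibler estimates. In Model II, two columns share a cluster exactly when they are correlated, and Doob's martingale argument applies.

Section \ref{S:model} sets up the model, and Section \ref{S:post} states the one property of its posterior that we need. Section \ref{S:cons} contains the theorems and the counterexamples. Section \ref{S:disc} lists what is left open. All proofs are in the Appendix.

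\section{Model}\label{S:model}

Each column $j=1,2,\dots$ has a fixed data type $t_j$. We observe $X_{np}=(x_{ij})_{i\le n,\,j\le p}$, whose $j$th column is $\mathbf x_j$. We write $P$ for the joint law of the parameters and the data, so that $P(\cdot\mid X_{np})$ is the posterior.

\subsection{Allocation Variable}

The discount $d$ is $0$ with probability $1/2$, and otherwise uniform on $(0,1)$. Given $d$, the weights $w=(w_k)$ are those of a PDP$(M_1,d)$ with $M_1>0$. The allocations $c_j$ are i.i.d.\ from $w$. Put $(M)_a=M(M+1)\cdots(M+a-1)$. Given $d$, a partition $\sigma$ of any $a$ columns into $q$ blocks has probability (Pitman, 1995)
\begin{equation}\label{eppf}
P_d(\sigma)=\frac{1}{(M_1)_a}\prod_{k=0}^{q-1}(M_1+kd)\prod_{S\in\sigma}\ \prod_{l=1}^{|S|-1}(l-d).
\end{equation}

\subsection{Latent Vectors}

Independently of $(d,w,c)$, let $G\sim DP(M_2G_0)$, with $M_2>0$ and $G_0$ normal, and let the $\theta_{ik}$ be i.i.d.\ from $G$. We use three standard properties (Ferguson, 1973; Ghosal and van der Vaart, 2017, Chapter 4). Almost surely, $G$ is not a point mass. Every nonempty weakly open set of distributions on $\R$ has positive prior probability. Given $N$ draws from $G$, its conditional law is that of
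\begin{equation}\label{conj}
VG'+(1-V)G'',\qquad V\sim \mathrm{Beta}(M_2,N),\quad G'\sim DP(M_2G_0),
\end{equation}
where $V$ and $G'$ are independent, $G''$ is a random distribution on the draws, and $V=1$ if $N=0$.

\subsection{Data Types}

Given the parameters, the $x_{ij}$ are independent with densities $K_{t_j}(\cdot\mid\theta_{ic_j})$.

\begin{definition}
The kernel $K_t(\cdot\mid\theta)$ is the density of the following law.
\begin{center}
\begin{tabular}{ll}
Binary & $\mathrm{Bernoulli}(\Phi(\theta))$\\
Ordinal & the index $l$ with $\gamma_{l-1}<\theta+Z\le\gamma_l$, where $Z\sim N(0,1)$\\
Count & $\mathrm{Poisson}(e^\theta)$\\
Continuous & $N(\theta,\tau^2)$\\
Proportion & $\mathrm{Beta}(\mu\varphi,(1-\mu)\varphi)$ on $(0,1)$, where $\mu=e^\theta/(1+e^\theta)$
\end{tabular}
\end{center}
The cut offs increase strictly from $\gamma_0=-\infty$ to $+\infty$ and define at least three categories. We write $f_{G,t}=\int K_t(\cdot\mid\theta)\,dG(\theta)$.
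\end{definition}

These are the kernels of Jha's Definition 5.1, normalized and with the log link for counts, as in that paper's simulations. As in that definition, $\tau,\varphi,\gamma$ are fixed. We study the exact posterior, not the normal approximations used to sample from it.

\begin{fact}\label{F:kernel}
Every type has a statistic $u(x)\in[0,1]$ whose mean $g(\theta)\in(0,1)$ is strictly increasing in $\theta$. Every non-binary type also has a statistic $v(x)\in[0,1]$ with mean $\psi(g(\theta))>0$, where $\psi$ is continuous and strictly concave on $[0,1]$.
\end{fact}
\begin{proof} Given in Appendix \ref{A:kernel}. \end{proof}

\section{Posterior Inference}\label{S:post}

For a distribution $P_0$ on $\R$, let $Q$ be the law under which the $x_{ij}$ are independent with densities $f_{P_0,t_j}$. Write $X_O$ for the columns of $X_{np}$ with indices in $O$. The next fact says that an event can be ignored if it stays exponentially unlikely after a small fraction of the columns is revealed.

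\begin{fact}\label{F:transfer}
Fix $n$, $P_0$ and $\beta>0$. Let $B_p$ be events determined by the parameters and $X_{np}$. Suppose that, for all large $p$,
\[
P(B_p\mid X_O)\le e^{-\beta p}\quad\text{almost surely, for every $O$ with } |O|\le\beta p .
\]
Then $E_Q\,P(B_p\mid X_{np})\to0$ as $p\to\infty$.
\end{fact}
\begin{proof} Given in Appendix \ref{A:transfer}. \end{proof}

\section{Clustering Consistency}\label{S:cons}

\textbf{True model.} Let $P_0$ be a discrete distribution on $\R$, with $n$-fold product $P_0^{(n)}$. Each column has a latent vector, and its entries are drawn independently from the corresponding kernels. The latent vectors arise in one of two ways.
\begin{enumerate}
\item[I.] \emph{Independent entries.} The columns draw their latent vectors independently from $P_0^{(n)}$, and $c^{(0)}_j=c^{(0)}_{j'}$ when the two vectors coincide. The data then have law $Q$. This is the literal content of Jha's assumptions (1)--(3).
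\item[II.] \emph{Shared latent vectors.} An allocation $c^{(0)}=(c^{(0)}_1,c^{(0)}_2,\dots)$ is given, and its clusters draw their latent vectors independently from $P_0^{(n)}$. Each $x_{ij}$ still has density $f_{P_0,t_j}$, but independence now holds only given the latent vectors.
\end{enumerate}

Fix a set $\cL$ of $L\ge2$ columns. Let $\chi_\cL(c)$ be the fraction of pairs in $\cL$ on whose co-clustering $c$ and $c^{(0)}$ agree.

\begin{definition}
The clustering of $\cL$ is \emph{consistent} if, for some increasing sequence $\{p_n\}$,
\[
\lim_{n\to\infty}\ \sup_{p>p_n}E\,P[\chi_\cL(c)<1\mid X_{np}]=0,
\]
where $E$ is expectation under the true model. A data type is \emph{frequent} if its share of the first $p$ columns has a positive lower limit as $p\to\infty$.
\end{definition}

Jha's theorem asserts consistency whenever the densities $f_{P_0,t_j}$ are bounded. The two corrected statements follow.

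\begin{theorem}\label{T:I}
In Model I, let $P_0$ be any discrete distribution other than a point mass. Suppose that the types occurring in $\cL$ are frequent and that some non-binary type is frequent. Then the clustering of $\cL$ is consistent. More precisely, there are $\lambda>1$ and an increasing sequence $\{p_n\}$ such that
\[
\sup_{p>p_n}E\,P[\chi_\cL(c)<1\mid X_{np}]\le\binom L2\Big\{9\lambda^{-n}+\Big(\sum_aP_0(\{a\})^2\Big)^n\Big\}.
\]
\end{theorem}
\begin{proof} Given in Appendix \ref{A:I}. \end{proof}

The condition on types holds whenever the dataset mixes two or more types in fixed proportions. In Model I the columns of $\cL$ lie in distinct true clusters with probability tending to one. In the next theorem, every partition of $\cL$ occurs as the truth with positive prior probability.

\begin{theorem}\label{T:II}
In Model II, let the data types be arbitrary. There is an increasing sequence $\{p_n\}$ such that, for almost every $(c^{(0)},P_0)$ under the prior law of $(c,G)$,
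\[
\inf_{p>p_n}P[\chi_\cL(c)=1\mid X_{np}]\longrightarrow1\qquad\text{almost surely.}
\]
In particular, the clustering of $\cL$ is consistent for these truths.
\end{theorem}
\begin{proof} Given in Appendix \ref{A:II}. \end{proof}

Neither theorem remains true with its qualifications removed.

\begin{fact}\label{F:false}
Consistency fails in the following cases, although all the densities $f_{P_0,t_j}$ are bounded.
\begin{enumerate}
\item[(a)] In Model I with only binary columns, it fails for at least one of $P_0=\delta_0$ and $P_0=\frac12(\delta_{-1}+\delta_1)$.
\item[(b)] In Model II with alternating binary and continuous columns, it fails for some allocation $c^{(0)}$, some $P_0$ with two atoms and some pair $\cL$.
\end{enumerate}
\end{fact}
\begin{proof} Given in Appendix \ref{A:false}. \end{proof}

\section{Conclusion/Discussion}\label{S:disc}

Clustering consistency for \emph{Gen-VariScan} follows from conjugacy and Hoeffding's inequality when the entries are independent, and from martingale convergence when latent vectors are shared. Both proofs cover all five data types and every $p>p_n$. Neither needs the mixing distribution to be identifiable.

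Both theorems fall short of the printed statement, as Fact \ref{F:false} shows they must. We do not claim that our corrections are the smallest possible. In particular, we have not shown that each condition of Theorem \ref{T:I} is separately necessary. We also leave open Model II for a prescribed $P_0$ and a prescribed allocation whose clusters all have positive frequency. A related question for PDP mixtures is posed as a conjecture by Ascolani (2026, Section 5).

\appendix
\section{Appendix}

We use Hoeffding's (1963) inequality in the following form. A sum of at most $r$ independent variables in $[0,H]$ exceeds its mean by $sr$ or more with probability at most $e^{-2rs^2/H^2}$. The same bound holds for deviations below the mean.

\subsection{Proof of Fact \ref{F:kernel}}\label{A:kernel}

Put $\psi_\Delta(s)=\Phi(\Phi^{-1}(s)+\Delta)$, fix any $b\in\R$, and take the following statistics.
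\begin{center}
\begin{tabular}{lllll}
Type & $u$ & $g(\theta)$ & $v$ & $\psi(s)$\\ \hline
Binary & $x$ & $\Phi(\theta)$ & & \\
Ordinal & $I(x\ge3)$ & $\Phi(\theta-\gamma_2)$ & $I(x\ge2)$ & $\psi_{\gamma_2-\gamma_1}(s)$\\
Count & $I(x\ge1)$ & $1-\exp(-e^\theta)$ & $I(x=1)$ & $-(1-s)\log(1-s)$\\
Continuous & $I(x>b+1)$ & $\Phi((\theta-b-1)/\tau)$ & $I(x>b)$ & $\psi_{1/\tau}(s)$\\
Proportion & $x$ & $e^\theta/(1+e^\theta)$ & $x(1-x)$ & $\frac{\varphi}{\varphi+1}s(1-s)$
\end{tabular}
\end{center}
For $\Delta>0$, the derivative $\psi_\Delta'(s)=\exp(-\Delta\Phi^{-1}(s)-\Delta^2/2)$ is strictly decreasing. The other two choices of $\psi$ have negative second derivative. All extend continuously to $[0,1]$. \qed

\subsection{Proof of Fact \ref{F:transfer}}\label{A:transfer}

Write $X=X_{np}$. Let $m$ and $f$ denote the densities of any set of columns under $P$ and $Q$; both are positive. Fix $0<\eta\le\min(\beta,1/3)$. Choose compact subsets $C_t$ of the five sample spaces so that each column $j$ has an entry outside $C_{t_j}$ with $Q$-probability at most $\eta/2$. Call such columns outlying, and let $O(X)$ be the set of their indices. Then $Q(|O(X)|>\eta p)\to0$.

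We claim that, for large $p$, whenever $O=O(X)$ has size $a\le\eta p$,
\begin{equation}\label{evid}
m(X)\ge e^{-C\sqrt\eta\,p}\,m(X_O)\,f(X_{O^c}),
\end{equation}
where $C$ depends only on $n,M_1,M_2$.

The claim suffices. Fix $O$ with $|O|\le\eta p$. On $\{O(X)=O\}$ it gives $f(X)\le e^{C\sqrt\eta p}f(X_O)\,m(X_{O^c}\mid X_O)$. Integrating over $X_{O^c}$ first,
\begin{align*}
E_Q\big[P(B_p\mid X);\,O(X)=O\big]
&\le e^{C\sqrt\eta p}\,E_Q\big[P(B_p\mid X_O);\ \text{all columns in $O$ are outlying}\big]\\
&\le e^{(C\sqrt\eta-\beta)p}\,\eta^{|O|}.
\end{align*}
The sum over $O$ is at most $e^{(C\sqrt\eta-\beta)p}(1+\eta)^p$, which tends to zero if $\eta$ is small enough.

To prove \eqref{evid}, we keep only the partitions in which every column outside $O$ is a singleton. Since $\log(1+x)\le\sqrt x$,
\begin{equation}\label{R}
R_M(a,b):=\frac{(M)_a(M)_b}{(M)_{a+b}}=\prod_{i=0}^{a-1}\Big(1+\frac b{M+i}\Big)^{-1}\ge\exp\Big(-2\sqrt{ab/\min(M,1)}\Big).
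\end{equation}

\emph{Allocations.} Let $\sigma$ be a partition of $O$, and let $\sigma^+$ add the other $p-a$ columns as singletons. By \eqref{eppf} and $M_1+kd\ge d(M_1+k)$,
\[
P_d(\sigma^+)\ge d^{\,p-a}R_{M_1}(a,p-a)\,P_d(\sigma).
\]
Restrict $d$ to $[1-2\eta,1-\eta]$, which has prior mass $\eta/2$. There $M_1+kd\ge\eta(M_1+k)$ and $l-d\ge\eta l$. So each of the $a$ factors in the numerator of \eqref{eppf} is at least $\eta$ times its value at any other discount, and $P_d(\sigma)\ge\eta^aP(\sigma)$. Hence
\begin{equation}\label{part}
P(\sigma^+)\ge\tfrac\eta2(1-2\eta)^p\,\eta^{a}\,R_{M_1}(a,p-a)\,P(\sigma).
\end{equation}

\emph{Latent vectors.} Each $K_t$ is bounded and continuous on $C_t\times\R$, so $(G,x)\mapsto f_{G,t}(x)$ is jointly continuous for $x\in C_t$. By compactness,
\[
\mathcal G=\{G: f_{G,t}>(1-\eta)f_{P_0,t}\text{ on $C_t$, for all }t\}
\]
is a weak neighbourhood of $P_0$. Its prior probability $\pi$ is positive and does not depend on $p$.

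Condition on $\sigma^+$, on $X_O$ and on the $N\le na$ latent entries of the blocks of $\sigma$. Then $G$ has the law \eqref{conj}. Given also $G$, the entries of $X_{O^c}$ are independent with densities $f_{G,t_j}\ge Vf_{G',t_j}$. Since $EV^{np}=R_{M_2}(N,np)\ge R_{M_2}(na,np)$, the conditional density of $X_{O^c}$ is at least
\begin{equation}\label{lat}
\pi\,(1-\eta)^{np}\,R_{M_2}(na,np)\,f(X_{O^c}).
\end{equation}

Multiply \eqref{part}, $m(X_O\mid\sigma)$ and \eqref{lat}, and sum over $\sigma$, using $\sum_\sigma P(\sigma)m(X_O\mid\sigma)=m(X_O)$. By \eqref{R} and $\eta^a\ge\eta^{\eta p}\ge e^{-\sqrt\eta p}$, each factor that depends on $p$ is at least $e^{-C'\sqrt\eta p}$, with $C'=C'(n,M_1,M_2)$. So is the constant $\pi\eta/2$ once $p$ is large. This proves \eqref{evid}. \qed

\subsection{Proof of Theorem \ref{T:I}}\label{A:I}

Two given columns share a true cluster with probability $(\sum_aP_0(\{a\})^2)^n$. It is therefore enough to show that, for each $n$ and all $j\ne j'$ in $\cL$,
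\begin{equation}\label{pair}
\limsup_{p\to\infty}E_Q\,P(c_j=c_{j'}\mid X_{np})\le8\lambda^{-n}.
\end{equation}
Indeed, we can then choose $p_n>p_{n-1}$ beyond which all these expectations are at most $9\lambda^{-n}$, and sum over the pairs.

\emph{Statistics that detect a large cluster.} Take a frequent non-binary type, with $u,v,g,\psi$ from Fact \ref{F:kernel}. Put $\bar g=\int g\,dP_0$ and $\bar\psi=\int\psi(g)\,dP_0$. As $P_0$ is not a point mass, Jensen's inequality gives $\bar\psi<\psi(\bar g)$. Therefore
\begin{equation}\label{lambda}
\lambda:=\min_{0\le s\le1}\max\Big\{\frac s{\bar g},\ \frac{1-s}{1-\bar g},\ \frac{\psi(s)}{\bar\psi}\Big\}>1,
\end{equation}
because one of the first two ratios exceeds $1$ when $s\ne\bar g$, and the third does when $s=\bar g$.

Let $\mathcal H$ consist of the $3^n$ products $h(\mathbf x)=\prod_{i\le n}h_i(x_i)$ in which each $h_i$ is $u/\bar g$, $(1-u)/(1-\bar g)$ or $v/\bar\psi$. These functions take values in a bounded interval $[0,H]$ and have mean $1$ under $Q$. By \eqref{lambda}, given any latent vector in $\R^n$, some $h\in\mathcal H$ has mean at least $\lambda^n$.

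\emph{An unlikely event.} Put $\epsilon=\lambda^{-n}$ and $r=\lceil\kappa p\rceil$. If $\kappa>0$ is small enough, then for all large $p$ we can choose a set $J$ of $r$ columns of the above type. We can also choose $r$ mutually disjoint pairs of columns with types $(t_j,t_{j'})$. Let $U$ count the chosen pairs that $c$ places in a common cluster, and set
\[
T=\Big\{\sum_{l\in J}h(\mathbf x_l)\le2r\ \text{ for all }h\in\mathcal H\Big\},\qquad B_p=T\cap\{U>8\epsilon r\}.
\]
The law of large numbers gives $Q(T)\to1$.

Let $|O|\le\epsilon r/2$. Under $P$, condition on $X_O$, the weights $w$ and all the latent vectors. The variables $(c_l,\mathbf x_l)$, $l\notin O$, are then independent, with $c_l\sim w$. There are two cases.
\begin{itemize}
\item Some $w_k\ge6\epsilon$. Then some $h\in\mathcal H$ has mean at least $w_k\lambda^n\ge6$, so its sum over $J\setminus O$ has mean at least $3r$. On $T$ this sum is at most $2r$, which has probability at most $e^{-2r/H^2}$.
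\item All $w_k<6\epsilon$. Then the pairs that avoid $O$ co-cluster independently, each with probability $\sum_kw_k^2\le6\epsilon$. At most $\epsilon r$ pairs meet $O$. So $U>8\epsilon r$ has probability at most $e^{-2r\epsilon^2}$.
\end{itemize}
Thus Fact \ref{F:transfer} applies with a small $\beta$, and $E_QP(B_p\mid X_{np})\to0$.

\emph{Symmetry.} Both $P$ and $Q$ are invariant under permutations of columns of the same type. Each chosen pair therefore has the same expected posterior probability of co-clustering as $(j,j')$, and
\[
E_QP(c_j=c_{j'}\mid X_{np})=E_Q\,E_P(U/r\mid X_{np})\le8\epsilon+Q(T^c)+E_QP(B_p\mid X_{np}).
\]
Letting $p\to\infty$ gives \eqref{pair}. \qed

\subsection{Proof of Theorem \ref{T:II}}\label{A:II}

This is the argument of Doob (1949), applied to one index at a time. It uses L\'evy's theorem: conditional probabilities of an event along increasing $\sigma$-fields converge almost surely to its conditional probability given the $\sigma$-field they generate.

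Work under $P$ with the infinite array $(x_{ij})$. Fix $j\neq j'$ in $\cL$ and put $A=\{c_j=c_{j'}\}$. Let $u,g$ and $\tilde u,\tilde g$ be given by Fact \ref{F:kernel} for the two columns. Given $(c,G)$, the rows are i.i.d. So the sample covariance of $u(x_{ij})$ and $\tilde u(x_{ij'})$ over $i\le n$ converges almost surely to
\[
I_A\cdot\frac12\iint\big(g(\theta)-g(\theta')\big)\big(\tilde g(\theta)-\tilde g(\theta')\big)\,dG(\theta)\,dG(\theta').
\]
The integral is positive, since $g$ and $\tilde g$ increase strictly and $G$ is not a point mass. Hence the array determines $I_A$ almost surely.

Let $Z_{np}=P(A\mid X_{np})$, and let $Z_n$ be the probability of $A$ given the first $n$ infinite rows. By L\'evy's theorem, almost surely $Z_{np}\to Z_n$ as $p\to\infty$, and $Z_n\to I_A$ as $n\to\infty$. Choose increasing $p_n$ such that, for every pair in $\cL$,
\[
P\Big(\sup_{p>p_n}|Z_{np}-Z_n|>1/n\Big)\le2^{-n}.
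\]
By the Borel--Cantelli lemma, $\sup_{p>p_n}|Z_{np}-I_A|\to0$ almost surely. By Fubini's theorem, this also holds given $(c,G)=(c^{(0)},P_0)$, for prior-almost every $(c^{(0)},P_0)$. That conditional law is Model II. Summing over the pairs in $\cL$ completes the proof. \qed

\medskip
The same proof works when $\tau,\varphi,\gamma$ and column intercepts have proper priors. One conditions on them along with $(c,G)$, and ``almost every'' then refers to them as well.

\subsection{Proof of Fact \ref{F:false}}\label{A:false}

(a) Take $\cL=\{1,2\}$. Under either $P_0$, the entries are independent fair coin flips. The two columns share a true cluster with probability $1$ in the first case and $2^{-n}$ in the second. Suppose both cases were consistent, and let $p$ exceed both thresholds. Then $E_QP(c_1=c_2\mid X_{np})$ would tend both to $1$ and to $0$.

(b) Let the odd columns be binary and the even columns continuous. Take $\cL=\{1,3\}$ and $P_0=\frac12(\delta_a+\delta_{a+1})$. Let $\{1,3\}$ be a true cluster and all other columns singletons, and call the resulting law of the data $Q'$.

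The bound \eqref{pair} holds for the law $Q$ with the same $P_0$. Use the continuous type there, with $b=a$ in Appendix \ref{A:kernel}. Then $\lambda>1$ does not depend on $a$.

Let $z_{i1},z_{i3}$ be the standardized versions of $x_{i1},x_{i3}$, and let $\rho$ be their correlation under $Q'$. Since these variables are binary, the likelihood ratio of $X_{np}$ satisfies, for every $p\ge3$,
\[
\frac{dQ'}{dQ}=\prod_{i\le n}(1+\rho z_{i1}z_{i3}),\qquad E_Q\Big(\frac{dQ'}{dQ}\Big)^2=(1+\rho^2)^n.
\]
For $\theta\sim P_0$ put $Y=\Phi(-\theta)\le\Phi(-a)$. Then
\[
0\le\rho=\frac{\operatorname{Var}Y}{EY\,(1-EY)}\le\frac{\Phi(-a)}{\Phi(a)},
\]
so we can fix $a$ with $1+\rho^2<\lambda$. The Cauchy--Schwarz inequality and \eqref{pair} give
\[
\limsup_{p\to\infty}\Big(E_{Q'}P(c_1=c_3\mid X_{np})\Big)^2\le8\Big(\frac{1+\rho^2}{\lambda}\Big)^n .
\]
The right side tends to zero. Hence, for any $\{p_n\}$, there are $p>p_n$ along which the posterior probability of the true clustering of $\cL$ tends to zero in mean. \qed

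\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 536--561.

Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. \emph{J. Mach. Learn. Res.} 24(144), 1--42.

Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS, Paris.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

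Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. \emph{Ann. Statist.} 27, 143--158.

Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

Guha, S. and Baladandayuthapani, V. (2016). A nonparametric Bayesian technique for high-dimensional regression. arXiv:1604.03615.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Jha, C. (2018). A nonparametric Bayesian method for clustering of high-dimensional mixed dataset. arXiv:1808.04045.

Miller, J. W. (2018). A detailed treatment of Doob's theorem. arXiv:1801.03122.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.} 15, 3333--3370.

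Nobile, A. (1994). \emph{Bayesian Analysis of Finite Mixture Distributions}. PhD thesis, Carnegie Mellon University.

Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. \emph{Probab. Theory Related Fields} 102, 145--158.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73, 689--710.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electron. J. Stat.} 2, 298--331.

\endgroup
\end{document}
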